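# Training Input-Output Hidden Markov Models without Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training of input-output hidden Markov models (IO-HMM), in which the transition probabilities are a softmax function of an observed input. We give a spectral algorithm that recovers all parameters of a $k$-state model from a single trajectory, even when the output is one bit shared by half of the states. It needs no rank or observability condition, and the input distribution is unknown. The algorithm learns a quadratic differential equation obeyed by the transition matrix and reads the hidden states off its coefficients. We prove polynomial sample and computational complexity for arbitrary bounded input weights under a small random perturbation, provided that the input has dimension at least $(\log k)^{1+c}$ for some $c>0$. This threshold is sharp: in dimension $(\log k)^{1+o(1)}$, polynomially many samples do not suffice. We also show that one scalar input already makes generic models identifiable.

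## 1 Introduction

In many sequential problems, a hidden regime switches under the influence of an observed signal. The standard model for such data is the input-output hidden Markov model (IO-HMM) [3], whose next state is drawn from a softmax of the current input. It is used for sequence labeling, for economic regimes [11] and for animal behavior [10]. Its state distribution evolves as a recurrent network with multiplicative gates. It is trained by expectation maximization or backpropagation, and neither is guaranteed to find the parameters.

Spectral methods give guarantees for ordinary HMMs, provided that the outputs tell the states apart [1, 14, 18]. Some condition of this kind is needed. When several states share an output law, an HMM is in general not identifiable [7], and learning a general HMM is as hard as learning parity with noise [18].

Sedghi and Anandkumar [20] observed that inputs offer another way to reach a hidden state. They train recurrent networks with polynomial activations and full-rank weights by differentiating the output with respect to present and past inputs. They name the extension to HMMs as a direction for future work.

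In this paper we show that, for IO-HMMs, inputs can replace observability altogether. There are three obstacles. (i) Spectral methods find the transition matrices only up to a change of basis. The basis is normally fixed by diagonalizing the emissions, which fails when emissions are tied. (ii) The softmax normalization couples all the weights leaving a state, so the moment tensors are not sums of one rank-one term per weight vector. (iii) The $k^2$ weight vectors may lie in a space of dimension only polylogarithmic in $k$.

### 1.1 Summary of Results

We contribute (i) a training algorithm for IO-HMMs with arbitrary non-constant outputs, (ii) a smoothed polynomial bound on its complexity, and (iii) a lower bound that identifies the input dimension needed. To our knowledge, this is the first polynomial-time guarantee for recovering softmax IO-HMMs whose states are not distinguished by their emissions.

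**Replicator equation:** The derivative of the transition matrix with respect to the input is a quadratic function of the matrix itself. This stays true in any basis, so the quadratic function can be learned by linear regression. Its coefficients give a matrix whose eigenvectors are the hidden states.

**Recovery guarantees:** Let the inputs be independent and lie in the unit ball of $\mathbb R^d$, and let the weights have bounded norm. The transition matrix at zero input is arbitrary, apart from an inverse-polynomial lower bound on its entries. It may have rank one, or be the parity chain of [18] mixed with a little uniform noise. Of the outputs we ask only that some two states have different means. Only the input weights are perturbed, by noise of size $\rho$.

For $d\ge k^{c}$, the complexity is polynomial in all parameters, including $1/\rho$. For $d\ge(\log k)^{1+c}$, it is polynomial whenever $1/\rho$ and the mean size of the input's score function are polynomial in $d$ (Theorem 5). The degree of the polynomial depends on $c$ and on the bound on the weights.

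**Input dimension:** For $d\le(\log k)^{1+o(1)}$, there are smoothed instances on which every estimator needs superpolynomially many samples (Theorem 6). If efficiency is not required, $d=1$ is enough (Corollary 3).

**Related work:** Three lines of work are closest to ours.

**(a) Spectral methods for hidden states:** The algorithms of [1, 14, 18] need linearly independent emission laws. The methods for controlled models in [2, 12] need this condition or a quantitative form of it. Sharan et al. [22] allow small alphabets when the transition matrix is sparse and well conditioned. They also prove a lower bound for rapidly mixing chains, and Theorem 6 borrows its counting idea. Bhaskara et al. [5] give a smoothed guarantee for overcomplete HMMs. They perturb the emissions, so that each state has its own signature, and they too need sparse, well-conditioned transitions. Without observability, the output law of an HMM can be learned from conditional queries [16, 17]. Our learner is passive and recovers the parameters.

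**(b) Input-output sequence models:** The method of [20] needs the score function of the input to be known. We use it only in the analysis. Observable operators [15, 14] and linear second-order recurrent networks [19] are learned up to a change of basis, and our first stage is an instance of that construction. The replicator equation is classical [13], as is the fitting of polynomial vector fields by regression [9]. What is new is their use in removing the change of basis.

**(c) Smoothed analysis:** The bounds in [4, 5, 6] concern matrices whose entries are polynomials of fixed degree in the perturbed vectors. Here the relevant functions are ratios of exponential sums with shared denominators, and the degree grows with $k$. Lemma 8 handles both difficulties.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^\top/k$. The entrywise product is $\circ$. The Euclidean and spectral norms are $\|\cdot\|$. Running time counts arithmetic operations.

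### 2.1 Problem Formulation

An IO-HMM has inputs $x_t\in\mathbb R^d$, hidden states $h_t\in[k]$ with $k\ge2$, and outputs $y_t\in[0,1]$. Given the past and $x_t$, the state moves from $h_{t-1}=i$ to $h_t=j$ with probability $T_{ij}(x_t)$, where
$$
T_{ij}(x)=\frac{P_{ij}\,e^{\langle w_{ij},x\rangle}}{Z_i(x)},\qquad Z_i(x)=\sum_{l\in[k]}P_{il}\,e^{\langle w_{il},x\rangle}.\tag{1}
$$
The stochastic matrix $P=T(0)$ has positive entries and encodes the biases. The output $y_t$ is drawn from a law that depends only on $h_t$, and $\mu_j=\mathbb E[y_t\mid h_t=j]$. For binary outputs, $\mu$ is the whole emission law. The initial state is arbitrary.

The learner knows $k$ and sees one trajectory $(x_t,y_t)_{t\in[n]}$. Adding one vector to all the weights in a row leaves (1) unchanged, so the targets are the centered weights $w^\circ_{ij}=w_{ij}-\frac1k\sum_l w_{il}$. Estimates achieve **$\epsilon$-recovery** if, after one relabeling of the states,
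$$
\|\hat w_{ij}-w^\circ_{ij}\|\le\epsilon,\qquad|\hat P_{ij}-P_{ij}|\le\epsilon,\qquad|\hat\mu_j-\mu_j|\le\epsilon\qquad\text{for all }i,j.
$$
Throughout, $B\ge1$ is a fixed bound on the weights. The letter $C$ denotes constants that depend only on $B$ and may change from line to line.

### 2.2 Review of Score Functions

The first-order score function of a density $p$ is $\mathcal S_1(x)=-\nabla\log p(x)$. We assume throughout that the inputs are i.i.d., with an unknown continuously differentiable density supported in the unit ball, and that
$$
\mathbb E\|\mathcal S_1(x)\|=\int\|\nabla p\|\le\Lambda,\qquad\Lambda\ge1.\tag{2}
$$
For example, the density proportional to $(1-\|x\|^2)^2$ on the ball satisfies (2) with $\Lambda=d+4$. Integrating $\nabla p$ along a segment gives the consequence that we need:
$$
d_{\rm TV}(x+u,\;x)\le\Lambda\|u\|\qquad\text{for every fixed }u.\tag{3}
$$

## 3 A Differential Equation for Softmax Transitions

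### 3.1 Replicator form in an unknown basis

For $r\in[d]$, let $W_r$ be the $k\times k$ matrix of the $r$-th coordinates of the $w_{ij}$. Define the quadratic map
$$
q_r(X)=W_r\circ X-\operatorname{Diag}\big((W_r\circ X)\mathbf 1\big)X.
$$

**Lemma 1 (Replicator form).** *We have $\partial_rT(x)=q_r(T(x))$, and $k\,q_r(J)_{ij}$ is the $r$-th coordinate of $w^\circ_{ij}$.*

*Let $L$ be invertible and put $\omega=L\mathbf 1$. Then $X(x)=LT(x)L^{-1}$ lies in the affine space $\mathcal X=\{X:X\omega=\omega\}$ and satisfies $\partial_rX=\tilde q_r(X)$, where $\tilde q_r(X)=Lq_r(L^{-1}XL)L^{-1}$. For $v\in\mathbb R^d$, let $Q$ be the symmetric bilinear map that gives the degree-two part of $\sum_rv_r\tilde q_r$ on $\mathcal X$. For every unit vector $c\perp\omega$ and every $y\in\mathbb R^k$,*
$$
-Q(yc^\top,\omega c^\top)\,c=L\operatorname{Diag}(\theta)L^{-1}y,\qquad\theta_i=\sum_j(L^\top c)_j\langle w_{ij},v\rangle.\tag{4}
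$$

**Proof:** Differentiating (1) gives $\nabla T_{ij}=T_{ij}\,(w_{ij}-\sum_lT_{il}w_{il})$, which is the first claim. The value at $J$ and the conjugated equation follow by substitution.

Put $W=\sum_rv_rW_r$. In the original basis the bilinear map is
$$
(Y,Y')\mapsto-\tfrac12\big[\operatorname{Diag}((W\circ Y)\mathbf 1)Y'+\operatorname{Diag}((W\circ Y')\mathbf 1)Y\big].
$$
The arguments in (4) become $Y=y'c'^\top$ and $Y'=\mathbf 1c'^\top$, with $y'=L^{-1}y$ and $c'=L^\top c$. Since $Wc'=\theta$, both terms in the bracket equal $(\theta\circ y')c'^\top$. Conjugating back and multiplying by $c$ gives (4). ∎

### 3.2 Non-degeneracy

The maps $q_r$ can be learned from values of $T$ as long as these values satisfy no quadratic relation. The *free entries* of a matrix with unit row sums are the $X_{ij}$ with $j<k$. A *normalized quadratic* is a polynomial $\pi$ of degree at most two in the free entries whose largest coefficient has absolute value one. It has at most $k^4$ monomials. Define
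$$
\lambda=\min_{\pi\text{ normalized}}\big(\mathbb E\,\pi(T(x))^2\big)^{1/2}\in[0,1].\tag{5}
$$

## 4 Algorithm and Guarantees

### 4.1 Preliminary insights

**Transitions up to a change of basis:** Suppose that the state has law $\beta$ at some time. The mean output $j$ steps later, given the intervening inputs, is
$$
G_j(x_1,\dots,x_j)=\beta^\top T(x_1)\cdots T(x_j)\,\mu.\tag{6}
$$
Put $\alpha(x)=T(x)^\top\beta$ and $f(x)=T(x)\mu$. Then $G_2(a,b)=\alpha(a)^\top f(b)$ and $G_3(a,z,b)=\alpha(a)^\top T(z)f(b)$. Even if $\mu$ takes only two values, the $k$ functions $f_i$ are linearly independent when $\lambda>0$, and so are the $\alpha_i$. Hence $G_2$ and $G_3$ determine $LT(z)L^{-1}$ for an unknown $L$.

**Recovering the basis:** The vector $\omega=L\mathbf 1$ is known, because $\alpha(a)^\top\mathbf 1=1$. Regressing the derivatives of $LT(z)L^{-1}$ on its values gives the maps $\tilde q_r$. By (4), one eigendecomposition then gives $L$.

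### 4.2 Training IO-HMMs

We call the resulting method RELISH (REplicator-based Learning of Input-driven Softmax HMMs).

---
**Algorithm 1** RELISH

**Input:** one trajectory, the number of states $k$, sample sizes $N$ and $M$, and a step size $\tau$.

1. Cut the first $3N$ steps into blocks of three. For $j=1,2,3$, compute $\hat G_j$ by kernel regression of a block's $j$-th output on its first $j$ inputs (Lemma 7).
2. Name the next $3M$ inputs $a_s,b_s,z_s$, for $s\in[M]$. Form the $M\times M$ matrices $\hat H=\frac1M[\hat G_2(a_s,b_{s'})]$ and $\hat H(z)=\frac1M[\hat G_3(a_s,z,b_{s'})]$.
3. Let $U,V$ hold the top $k$ left and right singular vectors of $\hat H$. Set $\omega=U^\top\mathbf 1/\sqrt M$ and $\hat X(z)=U^\top\hat H(z)V\,(U^\top\hat HV)^{-1}$.
4. For each $r\in[d]$, fit a polynomial map $\hat q_r$ of degree at most two on $\mathcal X=\{X:X\omega=\omega\}$ by least squares. The arguments are the projections of the $\hat X(z_s)$ onto $\mathcal X$. The responses are $(\hat X(z_s+\tau e_r)-\hat X(z_s))/\tau$.
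5. Draw uniform unit vectors $v\in\mathbb R^d$ and $c\perp\omega$. Let $\hat Q$ be the symmetric bilinear part of $\sum_rv_r\hat q_r$. Define $\hat D$ by $\hat Dy=-\hat Q(yc^\top,\omega c^\top)c$.
6. Let $\Pi_1,\dots,\Pi_k$ be the spectral projectors of $\hat D$. Set $\hat L=[\Pi_1\omega,\dots,\Pi_k\omega]$.
7. Set $(\hat w_{ij})_r=k\,[\hat L^{-1}\hat q_r(\hat LJ\hat L^{-1})\hat L]_{ij}$ and $\hat\mu=\hat L^{-1}U^\top[\hat G_1(a_s)]_s/\sqrt M$.
8. Multiply entry $(i,j)$ of $\hat L^{-1}\hat X(z_1)\hat L$ by $e^{-\langle\hat w_{ij},z_1\rangle}$, and normalize the rows to obtain $\hat P$.

**Return** $\hat w,\hat P,\hat\mu$.

---

**Theorem 2 (Learning a non-degenerate IO-HMM).** *Suppose that $\|w_{ij}\|\le B$ for all $i,j$, that $\max_j\mu_j-\min_j\mu_j\ge\gamma>0$, and that $\lambda>0$. Let $\epsilon,\delta\in(0,1)$. With its parameters set from $\epsilon$, $\delta$ and bounds on $B,\Lambda,\lambda,\gamma$, RELISH achieves $\epsilon$-recovery with probability at least $1-\delta$. Its trajectory length and running time are at most $\big(kd\Lambda/(\lambda\gamma\epsilon\delta)\big)^C$.*

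**Proof Sketch:** Each $G_j$ is close to a function of polynomial norm in a fixed kernel space, so it can be learned. Each matrix that the algorithm inverts, and each eigenvalue gap, is controlled by applying (5) to a suitable quadratic. The proof is in Appendix A.

**Corollary 3 (One input is enough for identifiability).** *Let $d\ge1$. If the vectors $w_{ij}-w_{ik}$, for $i\in[k]$ and $j<k$, are linearly independent over the rationals, then $\lambda>0$. Hence, for almost all weights, every positive $P$ and every non-constant $\mu$, the parameters can be estimated consistently.*

**Proof:** Suppose that $\pi(T(x))=0$ almost surely, with $\pi\ne0$. By analyticity it vanishes for all $x$. Put $s_{ij}=T_{ij}/T_{ik}$, so that $T_{ij}=s_{ij}/(1+\sum_{l<k}s_{il})$. Clearing denominators gives a non-zero polynomial in the $s_{ij}$ that vanishes for all $x$. Its monomials are exponentials with distinct frequencies, so this is impossible. The set of normalized quadratics is compact, and therefore $\lambda>0$. ∎

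### 4.3 Analysis of RELISH

#### Sample Complexity

It remains to bound $\lambda$ from below.

**Assumptions:**

1. **Inputs:** they are i.i.d. in the unit ball and satisfy (2).
2. **Transitions:** $P_{ij}\ge p_0>0$ for all $i,j$.
3. **Outputs:** $\max_j\mu_j-\min_j\mu_j\ge\gamma>0$.
4. **Smoothed weights:** $w_{ij}=\bar w_{ij}+\frac{\rho}{\sqrt d}\,g_{ij}$, where $\|\bar w_{ij}\|\le B$ and $0<\rho\le1$. The $g_{ij}$ are independent standard Gaussian vectors, drawn after everything else has been fixed.

**Theorem 4 (Smoothed non-degeneracy).** *Under Assumptions 1, 2 and 4, let $m$ be an integer with $1\le m\le d/32$. With probability at least $1-400k^8(32m/d)^m$,*
$$
\lambda\ge\Big(\frac{p_0}{k}\Big)^{C}\Big(\frac{\rho}{d\Lambda}\Big)^{Cm}.
$$

**Proof Sketch:** Fix all but two weight vectors. After clearing denominators, $\pi(T)$ is a sum of nine random exponentials, whose coefficients lie in a fixed function space of dimension $O(k^4)$. We construct a linear map that acts like restriction to a line and turns all these coefficients into polynomials of degree below $m$. Interpolation then separates the nine terms. So, if $\pi(T)$ is small near a point, $\pi$ is small on every coordinate plane of a suitable coordinate system. For a quadratic, this makes every coefficient small. The proof is in Appendix B.

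Theorems 2 and 4 give the main result. The proof of Theorem 4 also shows that all weights have norm at most $B+2$ on its event.

**Theorem 5 (Sample and computational complexity of RELISH).** *Under Assumptions 1–4, let $m\le d/32$ be a positive integer with $400k^8(32m/d)^m\le\delta$. With probability at least $1-2\delta$, RELISH achieves $\epsilon$-recovery with trajectory length and running time at most*
$$
\Big(\frac{k}{p_0\gamma\epsilon\delta}\Big)^{C}\Big(\frac{d\Lambda}{\rho}\Big)^{Cm}.
$$

To read this bound, fix $c>0$, let $k$ be large and let $d\ge(\log k)^{1+c}$. Take $m=\lceil c'\log k/\log d\rceil$ with $c'=20(1+c)/c$. Then $m\le\log k$, so $d/(32m)\ge d^{c/(2+2c)}$ and $(32m/d)^m\le k^{-10}$. Thus $\delta=1/k$ is allowed, and $d^m\le d\,k^{c'}$. The bound is therefore polynomial whenever $\Lambda$ and $1/\rho$ are polynomial in $d$. If $d\ge k^c$, then $m$ is bounded, and the bound is polynomial in $\Lambda$ and $1/\rho$ without restriction.

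The condition on $d$ cannot be weakened.

**Theorem 6 (Lower bound on the input dimension).** *Let $k$ be even, $P=J$, $\bar w_{ij}=0$ and $\rho=1/\log k$. Let $y_t=1$ if $h_t\le k/2$ and $y_t=0$ otherwise. Let $h_0$ be uniform, and let the inputs have any i.i.d. law on the unit ball. If $d\le(\log k)^{1+o(1)}$ and $n\le k^A$ for a constant $A$, then every estimator achieves $(\rho/10)$-recovery with probability $o(1)$ as $k\to\infty$.*

The proof is in Appendix C.

#### Computational Complexity

RELISH solves three convex kernel regressions and $d$ least-squares problems. It also computes one singular value decomposition and one $k\times k$ eigendecomposition. The order $m$ enters only through the required accuracy, and no tensor of that order is formed.

## 5 Conclusion

A generic dependence on slightly more than $\log k$ inputs makes a hidden Markov chain with inverse-polynomial transition probabilities recoverable in polynomial time, from any output whose mean varies noticeably with the state. Appendix D extends this to input-dependent outputs and to some non-stationary inputs.

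We have not optimized the exponents, and our constant $C$ grows exponentially with $B$. In particular, the result does not give polynomial time for unit-norm weights with inputs of norm $\sqrt d$. That case is open, as is the case of Markovian inputs with an unknown kernel. Theorem 6 concerns parameter recovery, and prediction may be possible with fewer inputs.

## Appendix A: Proof of Theorem 2

### A.1 Regression on one trajectory

In (6), take $\beta=\frac1N\sum_{t=0}^{N-1}e_{h_{3t}}$, the empirical law of the states that precede the blocks. Nothing below depends on its value, so no mixing estimate is needed.

**Lemma 7 (Learning the output means).** *Let $\eta,\delta\in(0,\frac12)$. From $N=(\eta\delta)^{-C}$ blocks, one can compute $\hat G_1,\hat G_2,\hat G_3$ in time $\operatorname{poly}(N,d)$ such that, with probability at least $1-\delta$, $\mathbb E(\hat G_j-G_j)^2\le\eta^4$ for each $j$. The expectation is over fresh inputs.*

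**Proof:** We use the kernel $(1-\langle x,x'\rangle/2)^{-1}$ of [21] in each argument, and take the product over the arguments. Its feature map $\Phi$ satisfies $\|\Phi\|^2\le8$. Expanding in powers of $x$ shows that $e^{\langle w,x\rangle}$ has kernel norm at most $e^{\sqrt2\|w\|}$.

On the unit ball, $e^{-B}\le Z_i\le e^B$. For an integer $l\ge 1$, the function
$$
e^{-B}P_{ij}e^{\langle w_{ij},x\rangle}\sum_{r=0}^{l-1}(1-e^{-B}Z_i)^r=T_{ij}\cdot\big(1-(1-e^{-B}Z_i)^l\big)
$$
approximates $T_{ij}$ from below, with relative error at most $(1-e^{-2B})^l$. It is a combination of exponentials with frequencies of norm at most $lB$ and total absolute weight at most $2^lP_{ij}$. Substitute it into (6), with $l=\lceil C\log(1/\eta)\rceil$. For every $\beta$, this gives a function within $\eta^2/2$ of $G_j$, with norm at most $R=(2e^{\sqrt2B})^{3l}\le\eta^{-C}$.

Let $\hat\Sigma$ and $\hat b$ be the averages of $\Phi\otimes\Phi$ and $y\Phi$ over the blocks. Put $\Sigma=\mathbb E\,\Phi\otimes\Phi$ and $b=\mathbb E\,G_j\Phi$. By the choice of $\beta$, $\hat b-b$ is an average of martingale differences, for the filtration that includes the hidden states. Hence
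$$
\mathbb E\|\hat b-b\|^2\le8/N,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le64/N.
$$
Minimize $\langle g,\hat\Sigma g\rangle-2\langle\hat b,g\rangle$ over $\|g\|\le R$, to accuracy $\eta^4/4$. This is a convex program in $N$ variables. By Markov's inequality, with probability at least $1-\delta/3$, the objective is uniformly within $\eta^4/8$ of $\mathbb E(g-G_j)^2-\mathbb EG_j^2$ on the ball. The solution then has squared error at most $3\eta^4/4$. ∎

### A.2 Consequences of non-degeneracy

Put $K=kd\Lambda/(\lambda\gamma\delta)$.

**Small entries.** Apply (5) to $X_{ij}$ and to $1-\sum_{j<k}X_{ij}$. Since $T_{ij}\le e^{2B}P_{ij}$, we get $P_{ij}\ge e^{-2B}\lambda$ for all $i,j$.

**Second moments.** For $z\in\mathbb R^k$,
$$
z^\top\alpha=z_k+\sum_{i}\sum_{j<k}\beta_i(z_j-z_k)T_{ij},\qquad z^\top f=\mu_k\sum_iz_i+\sum_{i}\sum_{j<k}z_i(\mu_j-\mu_k)T_{ij}.
$$
The first polynomial has a coefficient of size at least $\|z\|_\infty/(2k)$. The second has one of size at least $\gamma\|z\|_\infty/2$. Let $\phi(T)$ be the vector of monomials of degree at most two in the free entries. By (5), the second-moment matrices of $\alpha(x)$, $f(x)$ and $\phi(T(x))$ are all at least $K^{-C}I$.

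**Distinct rows.** For $i\ne i'$, consider
$$
P_{ik}P_{i'1}X_{i1}X_{i'k}-P_{i1}P_{i'k}X_{ik}X_{i'1}.
$$
In terms of the free entries, its coefficient on the monomial $X_{i1}$ is $P_{ik}P_{i'1}\ge e^{-4B}\lambda^2$. Its value at $T(x)$ is
$$
\frac{P_{i1}P_{ik}P_{i'1}P_{i'k}}{Z_iZ_{i'}}\Big(e^{\langle w_{i1}+w_{i'k},x\rangle}-e^{\langle w_{ik}+w_{i'1},x\rangle}\Big).
$$
By (5) and the mean value theorem,
$$
\|(w_{i1}-w_{ik})-(w_{i'1}-w_{i'k})\|\ge e^{-8B}\lambda^3.\tag{7}
$$

### A.3 Perturbation analysis

We first choose $M=K^{C}$. We then choose $\tau=\epsilon K^{-C}$ with a sufficiently large constant, and set $\eta=\tau^2$. Finally we take $N$ from Lemma 7, with failure probability $\delta/4$.

**The sample points.** The points $a_s,b_s,z_s$ are independent of $\beta$ and of the $\hat G_j$. By Chebyshev's inequality, with probability at least $1-\delta/4$, the empirical second-moment matrices of $\alpha(a_s)$, $f(b_s)$ and $\phi(T(z_s))$ are at least $K^{-C}I$.

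The algorithm evaluates the $\hat G_j$ at no more than $4dM^3$ arguments. By (3), the law of each argument is within $\Lambda\tau$ of the law of fresh inputs. So all evaluations have error at most $\eta$, except with probability $4dM^3(\eta^2+\Lambda\tau)\le\delta/4$. We assume these events from now on.

**Steps 2 and 3.** Let $\mathsf A$ have rows $\alpha(a_s)^\top/\sqrt M$, and let $\mathsf F$ have columns $f(b_s)/\sqrt M$. Their $k$ singular values lie in $[K^{-C},\sqrt k]$. At the points used,
$$
\|\hat H-\mathsf A\mathsf F\|\le\eta,\qquad\|\hat H(z)-\mathsf AT(z)\mathsf F\|\le\eta.
$$
Define $L=U^\top\mathsf A$. By Weyl's inequality, the least singular value of $L\,\mathsf FV$ is at least $\sigma_k(\mathsf A\mathsf F)-2\eta\ge K^{-C}$. Hence $\|L\|,\|L^{-1}\|\le K^C$, and
$$
\|\hat X(z)-LT(z)L^{-1}\|\le K^C\eta.
$$
Since $\mathsf A\mathbf 1=\mathbf 1/\sqrt M$, we have $\omega=L\mathbf 1$ exactly. Also $U^\top[\hat G_1(a_s)]_s/\sqrt M$ is within $\eta$ of $L\mu$.

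**Step 4.** Use orthonormal affine coordinates on $\mathcal X$, centered at $I$. The coordinates of $LTL^{-1}$ and the free entries of $T$ are affine functions of each other, with coefficients at most $K^C$. So the vectors of quadratic monomials are linear functions of each other, with the same kind of bound. The exact design matrix of the regression therefore has least singular value at least $K^{-C}$.

The design matrix actually used differs from it by at most $K^C\eta$. The second derivatives of the $T_{ij}$ are at most $C$. By Lemma 1, the responses differ from $\tilde q_r(LT(z_s)L^{-1})$ by at most $K^C(\tau+\eta/\tau)$. Hence the coefficients of $\hat q_r$ are within $K^C\tau$ of those of $\tilde q_r$.

**Steps 5 and 6.** By (4), $\|\hat D-L\operatorname{Diag}(\theta)L^{-1}\|\le K^C\tau$. Each difference $\theta_i-\theta_{i'}$ is a bilinear form in $(v,c)$. The matrix $L^\top$ maps $\omega^\perp$ onto $\mathbf 1^\perp$, which contains $e_1-e_k$. So, by (7), this form has norm at least $K^{-C}$.

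A uniform unit vector in $\mathbb R^l$ has inner product smaller than $t/\sqrt l$ in absolute value with a fixed unit vector with probability $O(t)$. Apply this first to $c$ and then to $v$, and take a union bound over the pairs $i,i'$. With probability at least $1-\delta/4$, all gaps between the $\theta_i$ are at least $K^{-C}$.

Integrate the resolvents around circles centered at the $\theta_i$, with radius one third of the least gap. This shows that $\hat D$ has one eigenvalue in each circle, which is necessarily real. After relabeling, it also gives $\|\Pi_i-Le_ie_i^\top L^{-1}\|\le K^C\tau$. As $L^{-1}\omega=\mathbf 1$, we obtain $\|\hat L-L\|\le K^C\tau$. Moreover $\hat L\mathbf 1=\omega$, so $\hat LJ\hat L^{-1}\in\mathcal X$.

**Steps 7 and 8.** With exact quantities, these steps return $w^\circ$, $\mu$ and $P$, by Lemma 1 and (1). The row sums in Step 8 are then at least $e^{-2B}$. So all errors are at most $K^C\tau\le\epsilon$. ∎

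## Appendix B: Proof of Theorem 4

For a power series $F(u)$ with homogeneous parts $F_j$, put
$$
\|F\|_\nu=\sum_{j=0}^{\nu}\ \sup_{\|u\|\le1}|F_j(u)|.
$$
This seminorm is submultiplicative and does not increase under restriction to a subspace. It satisfies $\|e^{\langle w,u\rangle}\|_\nu\le e^{\|w\|}$.

### B.1 Separating random exponentials

**Lemma 8 (Separation).** *Let $\mathcal A$ be a fixed linear space of real power series in $D$ variables, of dimension at most $N_0$, where $N_0\ge1$. Let $\nu=16m\le D$ and $0<\sigma\le1$. Let $g$ be a standard Gaussian vector in $\mathbb R^D$. With probability at least $1-11N_0(\nu/D)^m$, all $a_0,\dots,a_8\in\mathcal A$ satisfy*
$$
\max_r|a_r(0)|\le(D/\sigma)^{Cm}\,\Big\|\sum_{r=0}^8a_r(u)\,e^{r\sigma\langle g,u\rangle}\Big\|_\nu .
$$

**Proof:** Write $\ell(u)=\langle g,u\rangle$. Let $\mathcal I$ be the span of the products $a^{(j)}b$, where $a^{(j)}$ is the degree-$j$ part of some $a\in\mathcal A$, $m\le j\le\nu$, and $b$ is any homogeneous polynomial of degree $\nu-j$. This space does not depend on $g$, and $\dim\mathcal I\le N_0\binom{D+\nu-m}{D}$.

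*Step 1: a functional that vanishes on $\mathcal I$.* Let $\mathcal H$ be the space of homogeneous harmonic polynomials of degree $\nu$, and let $H=\dim\mathcal H$. We use two standard facts [23]. First, $H\ge\binom{D+\nu-2}{\nu}$. Second, any basis $Y_i$ of $\mathcal H$ that is orthonormal for the uniform probability measure on the sphere satisfies $\sum_iY_i^2=H$ on the sphere.

As $\nu\le D$, the first fact gives $H\ge\frac15\binom{D+\nu}{D}$. Also $\binom{D+\nu-m}{D}\le(\nu/D)^m\binom{D+\nu}{D}$. Hence
$$
\dim\mathcal I/H\le5N_0(\nu/D)^m.
$$

Let $\mathcal V$ consist of the $Y\in\mathcal H$ such that $Y(\partial)F=0$ for all $F\in\mathcal I$. Its codimension is at most $\dim\mathcal I$. Choose the basis so that the $Y_i$ with $i\in S$ span $\mathcal V$, and put $\bar g=g/\|g\|$. Then $\mathbb E\sum_{i\notin S}Y_i(\bar g)^2\le\dim\mathcal I$. By Markov's inequality, $\sum_{i\in S}Y_i(\bar g)^2\ge H/2$, except with probability $10N_0(\nu/D)^m$. Also $\|g\|\ge1$, except with probability $(e/D)^{D/2}\le(\nu/D)^m$.

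On these events, define
$$
Y=\frac{\sum_{i\in S}Y_i(\bar g)\,Y_i}{\sum_{i\in S}Y_i(\bar g)^2},\qquad\Theta(F)=\frac{Y(\partial)F}{\nu!\,\|g\|^\nu},
$$
for $F$ homogeneous of degree $\nu$. We have $Y(\bar g)=1$, and $|Y|\le\sqrt2$ on the sphere by Cauchy–Schwarz. The functional $\Theta$ vanishes on $\mathcal I$. Since $Y(\partial)\ell^\nu=\nu!\,Y(g)$, we have $\Theta(\ell^\nu)=1$.

The number $Y(\partial)F/\nu!$ is the inner product of the symmetric tensors of $Y$ and $F$. By polarization, each entry of such a tensor is at most $e^\nu$ times the supremum of its polynomial on the sphere. Therefore
$$
|\Theta(F)|\le\sqrt2\,(e^2D)^\nu\,\|g\|^{-\nu}\sup_{\|u\|\le1}|F(u)|.\tag{8}
$$

*Step 2: reduction to one variable.* For any power series $F$, define
$$
F^\flat(z)=\sum_{j=0}^\nu\Theta(F_j\,\ell^{\nu-j})\,z^j.
$$
By (8), its coefficients are at most $\sqrt2(e^2D)^\nu\|F\|_\nu$. The map $F\mapsto F^\flat$ is linear, and $(F\ell)^\flat\equiv zF^\flat$ modulo $z^{\nu+1}$. For $a\in\mathcal A$, the polynomial $a^\flat$ has degree below $m$, and $a^\flat(0)=a(0)$. So, for $F=\sum_ra_re^{r\sigma\ell}$,
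$$
F^\flat(z)\equiv\sum_{r=0}^8a_r^\flat(z)\,e^{r\sigma z}\pmod{z^{\nu+1}}.\tag{9}
$$

*Step 3: interpolation.* Let $l_r$ be the polynomial of degree 8 that equals one at $r$ and zero at the other points of $\{0,\dots,8\}$. Put
$$
\chi_r=\sum_{i=m}^{2m-1}\binom{2m-1}{i}\,l_r^{\,i}\,(1-l_r)^{2m-1-i}.
$$
This polynomial has degree at most $\nu$, and the absolute values of its coefficients sum to at most $C^m$. For each $r'\in\{0,\dots,8\}$, the difference $\chi_r-\delta_{rr'}$ vanishes to order $m$ at $r'$. Since $\deg a_{r'}^\flat<m$,
$$
\chi_r(\sigma^{-1}\partial_z)\big[a^\flat_{r'}e^{r'\sigma z}\big]=e^{r'\sigma z}\,\chi_r(r'+\sigma^{-1}\partial_z)\,a^\flat_{r'}=\delta_{rr'}\,e^{r'\sigma z}a^\flat_{r'}.
$$
Apply this operator to (9) and evaluate at $z=0$. We obtain
$$
|a_r(0)|\le C^m\,\sigma^{-\nu}\,\nu!\,\sqrt2\,(e^2D)^\nu\,\|F\|_\nu.
$$
As $\nu=16m\le D$, the lemma follows. ∎

### B.2 A lower bound at one point

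Except with probability $k^2e^{-d/2}\le k^2(32m/d)^m$, all weights have norm at most $B+2$. For the rest of this appendix we write $B$ for this larger bound, and set $\nu=16m$.

**Lemma 9 (Local non-degeneracy).** *Fix $x_0$ in the unit ball. Outside an event of probability at most $99k^8(32m/d)^m$, the following holds. If all $\|w_{ij}\|\le B$, then every normalized quadratic $\pi$ satisfies*
$$
\|\pi(T(x_0+\cdot))\|_\nu\ge\lambda_0:=(p_0/k)^C(\rho/d)^{Cm}.
$$

**Proof:** Write $F(u)=\pi(T(x_0+u))$ and $E_{ij}(x)=P_{ij}e^{\langle w_{ij},x\rangle}$. Fix two distinct free entries $\mathsf e=(i,j)$ and $\mathsf e'=(i',j')$, and condition on all the other weights. Let $Z=Z_i$ if $i=i'$, and $Z=Z_iZ_{i'}$ otherwise. Treating $E_{\mathsf e}$ and $E_{\mathsf e'}$ as indeterminates, we have an identity
$$
Z^2\,\pi(T)=\sum_{r,r'=0}^2c_{rr'}\,E_{\mathsf e}^{\,r}E_{\mathsf e'}^{\,r'}.\tag{10}
$$
The analytic functions $c_{rr'}$ are linear in $\pi$ and do not involve $w_{\mathsf e}$ or $w_{\mathsf e'}$.

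*Step 1: separating the terms.* The vectors $g=(g_{\mathsf e}+3g_{\mathsf e'})/\sqrt{10}$ and $g'=(3g_{\mathsf e}-g_{\mathsf e'})/\sqrt{10}$ are independent standard Gaussians. Condition on $g'$ too, and restrict $u$ to the hyperplane $g'^\perp$. On it,
$$
\langle g_{\mathsf e},u\rangle=\langle g,u\rangle/\sqrt{10},\qquad\langle g_{\mathsf e'},u\rangle=3\langle g,u\rangle/\sqrt{10}.
$$
With $\sigma=\rho/\sqrt{10d}$, the value of (10) at $x_0+u$ is therefore $\sum_{r,r'}a_{rr'}(u)\,e^{(r+3r')\sigma\langle g,u\rangle}$, where
$$
a_{rr'}(u)=E_{\mathsf e}(x_0)^rE_{\mathsf e'}(x_0)^{r'}\cdot c_{rr'}(x_0+u)\,e^{\langle r\bar w_{\mathsf e}+r'\bar w_{\mathsf e'},u\rangle}.
$$
The nine numbers $r+3r'$ are exactly $0,\dots,8$. The vector $g$ enters $a_{rr'}$ only through a scalar factor. So, for all $\pi$, these functions lie in one space of dimension at most $9k^4$ that does not depend on $g$.

Apply Lemma 8 with $D=d-1$, and take a union bound over the at most $k^4$ pairs. This gives the stated probability. On the resulting event, since $\|Z(x_0+\cdot)^2\|_\nu\le e^{8B}$, all pairs and all $\pi$ satisfy
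$$
|a_{rr'}(0)|\le\kappa:=(d/\rho)^{Cm}\|F\|_\nu.\tag{11}
$$

*Step 2: bounding the coefficients of $\pi$.* Let $t=T(x_0)$. Its entries are at least $p_1=e^{-2B}p_0$. For $\zeta,\zeta'\in[1,2]$, form $t(\zeta,\zeta')$ by multiplying entries $\mathsf e,\mathsf e'$ of $t$ by $\zeta,\zeta'$ and normalizing the rows. Substitute $\zeta E_{\mathsf e}(x_0)$ and $\zeta'E_{\mathsf e'}(x_0)$ into (10). The factor $Z^2$ stays above $e^{-4B}$, so (11) gives $|\pi(t(\zeta,\zeta'))|\le C\kappa$.

Introduce affine coordinates $s_{ij}$, for $j<k$, on the matrices with unit row sums, by writing row $i$ as
$$
X_i=t_i+\sum_{j<k}s_{ij}\,(e_j-t_i).
$$
The inverse map is $s_{ij}=X_{ij}-t_{ij}X_{ik}/t_{ik}$. Consider a point whose only non-zero coordinates are $s_{\mathsf e},s_{\mathsf e'}\in[0,p_1/4]$. It equals $t(\zeta,\zeta')$, where
$$
\zeta=1+\frac{s_{\mathsf e}}{t_{\mathsf e}\,(1-\sum_{l<k}s_{il})}\in[1,2],
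$$
and $\zeta'$ is given by the same formula for $\mathsf e'$.

Thus $|\pi|\le C\kappa$ on a square of side $p_1/4$ in every coordinate plane. Every monomial of degree at most two survives in some such plane. So all coefficients of $\pi$ in the coordinates $s$ are at most $C\kappa/p_1^2$. Returning to the free entries gives $1\le(k/p_0)^C\kappa$, which proves the lemma. ∎

### B.3 From one point to the input distribution

By Lemma 9, Fubini's theorem and Markov's inequality, the following holds with probability at least $1-400k^8(32m/d)^m$. All weights have norm at most $B$, and the bound of Lemma 9 holds on a set of points $x_0$ of input probability at least $3/4$. Fix such weights and a normalized $\pi$. Put $\xi=(\mathbb E\,\pi(T(x))^2)^{1/2}$.

Let $u$ be uniform in the ball of radius $h=1/(100Bd^2\Lambda)$. By (3) and Chebyshev's inequality, $\Pr(|\pi(T(x+u))|>4\xi)\le1/8$. Hence there is an $x_0$ satisfying the bound of Lemma 9 such that $F(u)=\pi(T(x_0+u))$ obeys $|F|\le4\xi$ on at least half of this ball.

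For complex $u$ with $\|u\|\le1/(4B)$, we have $|e^{\langle w_{ij},u\rangle}-1|\le e^{1/4}-1$. So
$$
|T_{ij}(x_0+u)|\le2\,T_{ij}(x_0),\tag{12}
$$
and $|F|\le4k^4$. By Cauchy's estimate, the Taylor polynomial of $F$ of degree $\nu'$ has error at most $8k^4(4Bh)^{\nu'}$ on the ball of radius $h$.

We use two classical inequalities for a polynomial $q$ of degree $\nu'$.

- If $\Omega\subset\mathbb R^d$ is a convex body and $E\subset\Omega$ has positive volume, then $\sup_\Omega|q|\le(4d\,|\Omega|/|E|)^{\nu'}\sup_E|q|$ [8].
- In one variable, each coefficient of $q$ is at most $3^{\nu'}\sup_{[-1,1]}|q|$.

Apply the first to the Taylor polynomial on the ball, and the second along its diameters. Some $F_j$ with $j\le\nu$ has supremum at least $\lambda_0/(\nu+1)$ on the unit ball. So, for every $\nu'\ge\nu$,
$$
\lambda_1:=\frac{h^\nu\lambda_0}{\nu+1}\le(24d)^{\nu'}\big(4\xi+8k^4(4Bh)^{\nu'}\big)\le4d^{2\nu'}\xi+8k^4d^{-\nu'}.
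$$
Here we used $d\ge32$. Take the least $\nu'$ with $8k^4d^{-\nu'}\le\lambda_1/2$. Then $\nu'\ge\nu$ and $d^{\nu'}\le16dk^4/\lambda_1$. Therefore $\xi\ge\lambda_1^3/(2048\,d^2k^8)$, which is the bound in Theorem 4. ∎

## Appendix C: Proof of Theorem 6

We show that typical weights fall into very few classes, within which the data have almost the same law. Take $A$ to be an integer and $k$ large. Write $T(x)=J+\Delta(x)$.

**Typical weights.** With probability $1-o(1)$,
$$
\max_{i,j}\|w_{ij}\|\le\eta:=\frac4{\sqrt{\log k}},\qquad\sup_{\|x\|\le1}\|\Delta(x)\|\le k^{-1/4}.\tag{13}
$$
The first bound follows from Gaussian concentration. Conditionally on it, the weights are still i.i.d. For fixed $x$, the entries $E_{ij}=e^{\langle w_{ij},x\rangle}$ are then i.i.d. in $[\frac12,2]$, with some mean $\bar E$.

A $k\times k$ matrix with independent, centered, bounded entries has norm $O(\sqrt k)$, except with probability $2e^{-k}$ [24, Theorem 4.4.5]. By Hoeffding's inequality, all row sums of $E$ are within $k^{2/3}$ of $k\bar E$, except with probability $e^{-\Omega(k^{1/3})}$. Together these give $\|\Delta(x)\|=O(k^{-1/3})$. The map $\Delta$ is $O(1)$-Lipschitz. A union bound over a $1/k$-net of size $(3k)^d$ proves (13).

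**The likelihood.** Let $D_t$ be twice the diagonal projection onto the states that output $y_t$. Put $D_0=I$ and $u=\mathbf 1/\sqrt k$. Given the inputs, the first $t$ outputs have probability $2^{-t}\mathcal L_t$, where
$$
\mathcal L_t=u^\top T(x_1)D_1\cdots T(x_t)D_t\,u,\qquad\mathcal L_0=\mathcal L_{-1}=1.
$$
Define
$$
\kappa_{r,t}=u^\top D_r\,\Delta(x_{r+1})D_{r+1}\cdots\Delta(x_t)D_t\,u.
$$
Then $\kappa_{t,t}=1$, and $|\kappa_{r,t}|\le2(2k^{-1/4})^{t-r}$ under (13). Expanding according to the last factor $J=uu^\top$ gives $\mathcal L_t=\sum_{r=0}^t\mathcal L_{r-1}\kappa_{r,t}$. So the ratios $R_t=\mathcal L_t/\mathcal L_{t-1}$ satisfy
$$
R_t=1+\sum_{r=0}^{t-1}\frac{\kappa_{r,t}}{R_r\cdots R_{t-1}}.
$$
By induction, $R_t\in[\frac12,2]$.

Put $l=4A+8$ and $\zeta=k^{-A-2}$. Suppose that two sets of weights satisfy (13), and that $|\kappa_{r,t}-\kappa'_{r,t}|\le\zeta$ for all data whenever $t-r\le l$. Subtracting the two recursions gives
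$$
|R_t-R_t'|\le2^{l+1}\zeta+8(4k^{-1/4})^{l+1}+\tfrac12\max_{s<t}|R_s-R_s'|.
$$
Hence $|R_t-R_t'|=O_A(k^{-A-2})$. For $n\le k^A$, the two likelihoods are within a factor of two on every data sequence.

**Counting the classes.** As the outputs vary, the $\kappa_{r,t}$ with $t-r\le l$ form $O_A(1)$ functions, each of at most $ld$ real variables. By the estimate (12), with $x_0=0$ and $\eta$ in place of $B$, they remain $O_A(1)$ when the inputs are multiplied by a complex number of modulus $1/(4\eta)$. So they are within $\zeta/4$ of their Taylor polynomials of some degree $m=\Theta_A(\log k/\log\log k)$. These polynomials lie in a space of dimension
$$
\binom{ld+m}{m}\le\big(e(1+ld/m)\big)^m=k^{o(1)},
$$
because $\log(1+ld/m)=o(\log\log k)$. Take a $\zeta/4$-net, in the supremum norm, of the relevant bounded set of polynomials. It partitions the weights satisfying (13) into $\exp(k^{o(1)})$ classes. Within each class, likelihoods agree up to a factor of two.

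**Conclusion.** Fix an estimate and a relabeling. For $(\rho/10)$-recovery, each $w_{ij}-w_{ik}$ with $j<k$ must lie in a prescribed ball of radius $\rho/5$. Given the $w_{ik}$, these events are independent, and each has probability at most $1/2$. So a fixed estimate succeeds with probability at most $k!\,2^{-k(k-1)}$ over the weights.

In each class, replace the law of the data by that of one representative. This costs a factor of two and makes the estimate independent of the weights. The total success probability is therefore at most
$$
o(1)+2\exp(k^{o(1)})\,k!\,2^{-k(k-1)}=o(1).\qquad∎
$$

## Appendix D: Discussion

### D.1 Training with input-dependent outputs

Let $y_t$ be binary, with $\Pr(y_t=1\mid h_t=j,x_t)=\mu_j(x_t)$. Suppose that each $\mu_j$ is a two-way softmax satisfying Assumptions 2 and 4. Then Theorem 5 holds without Assumption 3, and the output parameters are recovered too. The proof changes as follows.

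Include the $\mu_j$ among the free entries in (5). Appendix B uses only that there are at most $k^2$ free entries, arranged in softmax rows. So Theorem 4 is unchanged.

Now $f(x)=T(x)\mu(x)$, and $z^\top f$ is a quadratic with coefficient $z_i$ on $T_{i1}\mu_1$. This gives the second-moment bound for $f$ in Appendix A.2. Lemma 7 still applies, because products of its approximating functions are again combinations of exponentials. Hence $L$, $P$ and the $w^\circ_{ij}$ are recovered as before.

Finally, regress the product of the second and third outputs of a block on its inputs. The conditional mean is $\alpha(a)^\top T(z)\operatorname{Diag}(\mu(z))f(b)$. Steps 2 and 3, followed by conjugation with $\hat L$, give $T(z_s)\operatorname{Diag}(\mu(z_s))$, and hence $\mu(z_s)$. The log-odds of $\mu_j$ are affine in $z$, so least squares recovers their coefficients. This last problem is well conditioned. By (2), every one-dimensional marginal of the input has density at most $\Lambda$, and hence variance at least $1/(12\Lambda^2)$.

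### D.2 Markovian and non-stationary inputs

Suppose that $x_t$ is drawn from a known density $p_t$, which may depend on all earlier inputs and outputs. Suppose also that $p_t\ge c_0\,p$, for a known density $p$ satisfying Assumption 1.

Mark time $t$ with probability $c_0\,p(x_t)/p_t(x_t)$. Whatever the past, the time is marked with probability $c_0$, and a marked input has density $p$. Run RELISH on the fully marked blocks, and use marked inputs in Step 2. Lemma 7 places no condition on the states that precede the blocks. So Theorems 2 and 5 continue to hold, with the expected trajectory length multiplied by at most $c_0^{-3}$.

## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 15, 2014.

[2] K. Azizzadenesheli, A. Lazaric and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. *COLT*, 2016.

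[3] Y. Bengio and P. Frasconi. Input-output HMMs for sequence processing. *IEEE Trans. Neural Networks*, 7(5), 1996.

[4] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[5] A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

[6] A. Bhaskara, E. Evert, V. Srinivas and A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. *STOC*, 2024.

[7] D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 28, 1957.

[8] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 7, 1973.

[9] S. Brunton, J. Proctor and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS*, 113, 2016.

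[10] A. Calhoun, J. Pillow and M. Murthy. Unsupervised identification of the internal states that shape natural behavior. *Nature Neuroscience*, 22, 2019.

[11] F. Diebold, J.-H. Lee and G. Weinbach. Regime switching with time-varying transition probabilities. In *Nonstationary Time Series Analysis and Cointegration*, Oxford University Press, 1994.

[12] N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

[13] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[14] D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 78, 2012.

[15] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12, 2000.

[16] S. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023. arXiv:2302.14753.

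[17] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

[18] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 16, 2006.

[19] G. Rabusseau, T. Li and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.

[20] H. Sedghi and A. Anandkumar. Training input-output recurrent neural networks through spectral methods. arXiv:1603.00954, 2016.

[21] S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40, 2011.

[22] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. *NeurIPS*, 2017.

[23] E. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*, Chapter IV. Princeton University Press, 1971.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
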